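# Rank Bounds for Large Depth Networks: a Short Proof by Reduction to the Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Jacot's theorem that the representation cost per layer of a homogeneous network is asymptotically between the Jacobian rank and the Bottleneck rank, and behaves like a rank under composition and addition. We show that both bounds follow from the composition property once the cost of the identity on a cube is known, and we compute this cost with Gram–Schmidt and the AM–GM inequality. No Schatten norms or singular values are involved. Finally, we show that the theorem has to be read in terms of upper and lower limits: there is a bounded, connected, open domain on which the cost per layer does not converge.

## 1 Introduction

The bias that $L_2$-regularization induces on the function learned by a deep neural network (DNN) is measured by the representation cost $R(f)$, the least squared parameter norm needed to compute $f$. In a linear network of depth $L$, the cost of a matrix is $L$ times the sum of its singular values to the power $2/L$ (Dai et al., 2021), so the cost per layer tends to the rank.

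Jacot (2023a, Theorem 1) found a nonlinear counterpart. For a piecewise linear function $f$, the large depth value $R_\infty(f)$ of $R(f)/L$ satisfies
$$\mathrm{Rank}_J(f)\le R_\infty(f)\le \mathrm{Rank}_{BN}(f),$$
where the left side is the largest rank of the Jacobian and the right side is the least dimension through which $f$ factors. Moreover, $R_\infty$ does not increase under composition, is subadditive, and extends the rank of matrices.

The original proof treats these claims separately. For the lower bound, it applies the formula for linear networks to the Jacobian. The upper bound, the composition property and subadditivity each have their own construction, and the first two rely on the representation theorem of Arora et al. (2018).

### 1.1 Contributions

Our starting point is that both ranks compare $f$ with an identity map. If $\mathrm{Rank}_{BN}(f)=k$, then $f$ factors through the identity of a $k$-dimensional cube. If $\mathrm{Rank}_J(f)=r$, then the identity of an $r$-dimensional cube factors through $f$. The theorem therefore reduces to two facts:

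- composing with fixed functions adds only a constant to the depth and to the cost;
- the identity on $[0,1]^k$ costs exactly $kL$.

The first is proved by one norm-preserving gluing, and the second by one determinant, which replaces the formula for linear networks. The complete proof is in Sections 2 to 4.2 and quotes no result on networks or on matrix factorization costs.

The original statement writes $R_\infty$ as a limit, but its proof does not address convergence. We prove the bounds for the upper and lower limits, which gives the original statement whenever the limits in it exist. This is necessary, because the limit can fail to exist (Theorem 2). The appendix is devoted to that example and plays no part in the proof of the main theorem.

### 1.2 Related Works

Versions of the theorem have been obtained for convolutional networks (Wen & Jacot, 2024) and for residual networks (Boix-Adsera, 2025). The latter work also uses upper and lower limits, and its lower bound goes through the Gel'fand–Naimark inequality on singular values. Ongie & Parhi (2026) extend the lower bound to a representation cost on Lipschitz functions.

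Closest to our determinant computation is Jacot (2023b), who bounds the first finite depth correction of the cost by the log pseudo-determinant of the Jacobian and studies this correction for the identity. The value $kL$ itself already follows from Jacot (2023a). Our contribution is to compute it directly and to deduce the general case from it.

Several ingredients are borrowed. Identity layers and parallel networks are used in Jacot (2023a). Recovering $x$ from $\sigma(x)$ and $\sigma(-x)$ is folklore. Comparing the product of the layer norms with the total norm is a standard rank-one argument (see Timor et al., 2023), and repeated Gram–Schmidt is the classical way to compute Lyapunov exponents (Benettin et al., 1980). Squeezing a monotone quantity between two comparisons with identities parallels the use of subrank and rank for tensors (Strassen, 1988). Proposition 1 is a weak form of the theorem of Arora et al. (2018), which we prove by the classical difference-of-convex decomposition (Melzer, 1986; Kripfganz & Schulze, 1987).

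## 2 Preliminaries

This section fixes the networks and their cost. The setting is that of Jacot (2023a).

### 2.1 Fully Connected DNNs

Fix $a\in(-1,1)$, and let $\sigma(x)=x$ for $x\ge0$ and $\sigma(x)=ax$ for $x<0$, acting entrywise on vectors. A network of depth $L$ with parameters $\mathbf W=(W_1,b_1,\dots,W_L,b_L)$ computes
$$f_{\mathbf W}(x)=W_L\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_L .$$
Its widths are finite but otherwise arbitrary. To *stack* two networks is to apply $\sigma$ to the output of the first and feed the result to the second. We will use the identities
$$\sigma(x)-\sigma(-x)=(1+a)x,\qquad \sigma(x)+\sigma(-x)=(1-a)|x|. \tag{1}$$

A *finite piecewise linear function* (FPLF) is a continuous map on $\mathbb R^d$ that is affine on each of finitely many closed, full-dimensional polyhedra covering $\mathbb R^d$.

**Proposition 1.** *Every FPLF is computed by some network.*

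*Proof.* Network functions include the affine maps and are closed under composition, by merging the two adjacent affine layers. By (1) the identity has a network of depth 2, so any two networks can be brought to the same depth and run side by side. Network functions are therefore closed under linear combinations, under absolute values by (1), and hence under maxima. It also suffices to treat a scalar FPLF $f$.

Let $f_1,\dots,f_m$ be its affine pieces and put $q=\sum_{i<j}|f_i-f_j|$. If $f$ switches from $f_i$ to $f_j$ along a line and its slope changes by $s$, then the slope of $|f_i-f_j|$ increases by $2|s|$ at that point. All terms of $q$ are convex, so $f+q$ is convex and equals the maximum of its own affine pieces. Thus $f=(f+q)-q$ is a network function. ∎

### 2.2 Representation Cost

The *cost* of a network is $\|\mathbf W\|^2=\sum_\ell(\|W_\ell\|_F^2+\|b_\ell\|^2)$. For a set $\Omega$, let
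$$R(f;\Omega,L)=\inf\{\|\mathbf W\|^2:\ \mathbf W\text{ has depth }L\text{ and }f_{\mathbf W}=f\text{ on }\Omega\},$$
with $\inf\emptyset=\infty$, and let
$$\underline R_\infty(f;\Omega)=\liminf_{L\to\infty}\frac{R(f;\Omega,L)}L,\qquad R_\infty(f;\Omega)=\limsup_{L\to\infty}\frac{R(f;\Omega,L)}L .$$

## 3 Infinitely Deep Networks

We recall the two notions of rank, state the theorem, and derive it from two finite depth facts that are proved in Section 4.

### 3.1 Rank of Piecewise Linear Functions

**Definition 1.** $\mathrm{Rank}_J(f;\Omega)$ is the largest rank of the Jacobian $Jf(x)$ among the points $x\in\Omega$ at which $f$ is differentiable.

**Definition 2.** $\mathrm{Rank}_{BN}(f;\Omega)$ is the least $k$ such that $f=h\circ g$ on $\Omega$ for some FPLFs $g:\mathbb R^{d_{in}}\to\mathbb R^k$ and $h:\mathbb R^k\to\mathbb R^{d_{out}}$.

By a *domain* we mean a nonempty set contained in the closure of its interior, for instance any nonempty open set. Full dimensionality is implicit in the original statement: on a single point, the identity has full Jacobian rank but bounded cost.

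### 3.2 Infinite-depth representation cost

**Theorem 1** (Jacot, 2023a). *Let $\Omega$ be a bounded domain and $f$ a FPLF. Then*
$$\mathrm{Rank}_J(f;\Omega)\le\underline R_\infty(f;\Omega)\le R_\infty(f;\Omega)\le\mathrm{Rank}_{BN}(f;\Omega).$$
*Moreover, for FPLFs $f,g$ of compatible dimensions:*

- *(Composition)* $R_\infty(f\circ g;\Omega)\le\min\{R_\infty(f;g(\Omega)),\,R_\infty(g;\Omega)\}$.
- *(Addition)* $R_\infty(f+g;\Omega)\le R_\infty(f;\Omega)+R_\infty(g;\Omega)$.
- *(Affine maps)* $R_\infty(x\mapsto Ax+b;\Omega)=\mathrm{Rank}\,A$.

*Proof.* Let $\rho$ denote either $\underline R_\infty$ or $R_\infty$. Dividing Propositions 2 and 3 below by $L$ gives, for all FPLFs $f,g,h$ and all sets $S,S'$,
$$\rho(h\circ f\circ g;S)\le\rho(f;S')\quad\text{if }g(S)\subset S', \tag{2}$$
$$\rho(id;[0,1]^k)=k. \tag{3}$$

**Upper bound.** Write $f=h\circ g$ on $\Omega$, with inner dimension $k=\mathrm{Rank}_{BN}(f;\Omega)$. If $k=0$, the last bias alone represents $f$. Otherwise, since $g(\Omega)$ is bounded, an affine change of the inner coordinates gives $g(\Omega)\subset[0,1]^k$. Then
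$$\rho(f;\Omega)=\rho(h\circ id\circ g;\Omega)\le\rho(id;[0,1]^k)=k .$$

**Lower bound.** Suppose that $Jf(x)$ exists and has rank $r\ge1$ at some $x\in\Omega$. All regions of $f$ containing $x$ carry the same affine map, so $f$ is affine of rank $r$ near $x$, and hence on some ball inside $\Omega$. Choose an affine $g$ that sends $[0,1]^r$ into this ball and makes $f\circ g$ injective on the cube. Let $h$ be an affine left inverse of this injective affine map. Then
$$r=\rho(id;[0,1]^r)=\rho(h\circ f\circ g;[0,1]^r)\le\rho(f;\Omega).$$

**Composition.** Apply (2) to $id\circ f\circ g$ and to $f\circ g\circ id$.

**Addition.** Two networks of equal depth for $f$ and $g$, run side by side, compute the pair $(f,g)$, and their costs add. Since $f+g$ is a linear function of $(f,g)$, the claim follows from (2).

**Affine maps.** The map $x\mapsto Ax+b$ has Jacobian $A$ and factors through $\mathbb R^{\mathrm{Rank}A}$, so the two bounds coincide. ∎

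**Remark 1.** Full dimensionality of $\Omega$ was used only for the lower bound and for affine maps. Without dividing by $L$, the same argument gives $L\,\mathrm{Rank}_J-C\le R(f;\Omega,L)\le L\,\mathrm{Rank}_{BN}+C$ for all large $L$. The lower bound holds for all widths, and the upper bound is achieved with widths independent of $L$.

## 4 Finite Depth Networks

We now prove the two facts used above, and then discuss convergence.

### 4.1 Composition with Fixed Functions

**Proposition 2.** *For any FPLFs $g,h$ there are constants $L_0,C$ such that, for all $f$, all $L$ and all sets with $g(S)\subset S'$,*
$$R(h\circ f\circ g;S,L+L_0)\le R(f;S',L)+C .$$

*Proof.* In any dimension, let $E$ be the linear isometry $x\mapsto(x,-x)/\sqrt2$. By (1),
$$E^T\sigma(Ex)=cx,\qquad c=\tfrac{1+a}2>0 .$$
By Proposition 1, fix networks for $x\mapsto Eg(x)/c$ and $z\mapsto h(E^Tz/c)$. Let $L_0$ be their total depth and $C$ their total cost.

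Given a network of depth $L$ for $f$ on $S'$, replace $W_1$ by $W_1E^T$, and then $(W_L,b_L)$ by $(EW_L,Eb_L)$. Its cost is unchanged, because $E^TE=I$. Stack it between the two fixed networks. On an input $x\in S$, the original $W_1$ acts on $E^T\sigma(Eg(x)/c)=g(x)$, so the middle network outputs $Ef(g(x))$. The last network then returns $h(f(g(x)))$. ∎

### 4.2 Cost of the Identity

**Proposition 3.** *For all $k,L\ge1$, we have $R(id;[0,1]^k,L)=kL$.*

*Proof.* The choice $W_\ell=I_k$, $b_\ell=0$ has cost $kL$.

Conversely, take any network that computes the identity on the cube. Going through the neurons layer by layer, shrink a nonempty open subset of the cube until no pre-activation changes sign on it. On this set each neuron multiplies its pre-activation by a fixed factor, $1$ or $a$. Comparing linear parts gives
$$I_k=A_L\cdots A_1,$$
where $A_\ell$ is $W_\ell$ with some rows multiplied by $a$.

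Every partial product $A_\ell\cdots A_1$ has rank $k$. Starting from $Q_0=I_k$, Gram–Schmidt therefore gives
$$A_\ell Q_{\ell-1}=Q_\ell T_\ell,$$
where $Q_\ell$ has $k$ orthonormal columns and $T_\ell$ is a $k\times k$ triangular matrix. Note that $\|T_\ell\|_F\le\|A_\ell\|_F\le\|W_\ell\|_F$.

Taking determinants in $I_k=Q_LT_L\cdots T_1$, we find that the $kL$ diagonal entries of $T_1,\dots,T_L$ have product $\pm1$. By the AM–GM inequality their squares sum to at least $kL$, so $\|\mathbf W\|^2\ge kL$. ∎

This completes the proof of Theorem 1.

### 4.3 Discussion

When the two ranks agree, Theorem 1 shows that $R(f;\Omega,L)/L$ converges. In general, convergence cannot be added to the statement.

**Theorem 2.** *For every $a\in(-1,1)$, there are a FPLF $f:\mathbb R^4\to\mathbb R^3$ and a bounded, connected, open set $\Omega$ such that*
$$\underline R_\infty(f;\Omega)\le1.06\qquad\text{and}\qquad R_\infty(f;\Omega)\ge1.1 .$$

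The proof is in Appendix A. In particular, the conjecture of Jacot (2023a) that $R(f;\Omega,L)/L$ tends to $\mathrm{Rank}_{BN}(f;\Omega)$ fails on this domain. The domain has features at infinitely many scales, and we do not know whether the limit always exists on convex domains.

## 5 Conclusion

We have derived both rank bounds on the large depth representation cost from its monotonicity under composition and its value on identity maps. The same argument places any quantity satisfying (2) and (3) between the Jacobian and Bottleneck ranks. For networks, these two properties come from an isometric gluing and from the AM–GM inequality.

## A The Limit Need Not Exist

We write $x_+=\max\{x,0\}$, entrywise for vectors. Section A.1 supplies the lower bound for Theorem 2, Section A.2 supplies the upper bound, and Section A.3 builds a domain on which the two alternate.

### A.1 Keeping Three Rays Apart

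A *conic network* is a map $F=W_L\circ\tau_{L-1}\circ\cdots\circ\tau_1\circ W_1$, where the $W_\ell$ are linear and the $\tau_\ell$ are positively homogeneous and 1-Lipschitz. For a triple of vectors $p=(p_1,p_2,p_3)$, let
$$\Phi(p)=\prod_i\|p_i\|\ \prod_{i<j}\mathrm{dist}(p_i,\mathbb R_{\ge0}\,p_j).$$
Maps act on triples componentwise.

**Proposition 4.** *If $F$ is conic and $\sum_\ell\|W_\ell\|_F^2\le1.1L$, then $\Phi(F(p))\le0.95^L\,\Phi(p)$.*

*Proof.* The maps $\tau_\ell$ increase none of the six factors of $\Phi$. We claim that, for any matrix $W$,
$$\Phi(Wp)\le2^{-1/2}\|W\|_F^6\,\Phi(p).$$
The result then follows from the AM–GM inequality and $1.1^3/\sqrt2<0.95$.

Let $q_{ij}$ be $p_i$ minus its nearest point on the ray through $p_j$. Then $\Phi(p)=\prod\|q\|$ and $\Phi(Wp)\le\prod\|Wq\|$, where $q$ runs over the six vectors $p_i$, $q_{ij}$. We always have $\|Wq\|\le\|W\|_F\|q\|$.

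Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $W^TW$ (with $\lambda_2=0$ in dimension one), and let $v$ be a unit eigenvector for $\lambda_1$. If $\langle q,v\rangle^2\le\|q\|^2/2$, then
$$\|Wq\|^2\le\tfrac{\lambda_1+\lambda_2}2\|q\|^2\le\tfrac12\|W\|_F^2\|q\|^2 .$$
It suffices to find one such $q$ among the six. If there is none, each makes an angle below $45^\circ$ with $v$ or with $-v$, so no two are orthogonal. But two vectors $p_i,p_j$ lie on the same side. They form an acute angle, so $q_{ij}\perp p_j$, a contradiction. ∎

**Proposition 5.** *For all $L$ and $\eta>0$ there is $s\in(0,1)$ with the following property. For every network of depth $L$ and cost at most $2L$, and every $t_*>0$, there are $t\in[st_*,t_*)$ and a conic network $F$ with the same weight matrices such that*
$$\left\|\frac{f_{\mathbf W}(tx)-f_{\mathbf W}(0)}t-F(x)\right\|\le\eta\qquad\text{for }\|x\|\le2 .$$

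*Proof.* Consider a hidden neuron with incoming weights $w$, whose pre-activation at the input $0$ is $\beta$. The map $x\mapsto(f_{\mathbf W}(tx)-f_{\mathbf W}(0))/t$ is computed by the same matrices without biases, if each such neuron applies
$$\phi(z)=\sigma(z+\beta/t)-\sigma(\beta/t).$$
Put $K=2(2L)^{L/2}$. With any 1-Lipschitz activations, every run of consecutive layers is $K/2$-Lipschitz. In particular, the neuron's input satisfies $|z|\le K\|w\|$ when $\|x\|\le2$.

Take an integer $m>K$, and call the neuron *critical* for $t$ if $\|w\|/m<|\beta|/t<m\|w\|$. Each neuron is critical for at most one of the values $t=t_*m^{-2j}$, $1\le j\le m^2$. Choose one of these values for which the critical neurons have $\sum\|w\|^2\le2L/m^2$.

If $|\beta|/t\ge m\|w\|$, then $\phi(z)$ equals $z$ or $az$ throughout $|z|\le K\|w\|$, and we replace $\phi$ by that linear function. Otherwise we replace $\phi$ by $\sigma$. The error is at most $2\min\{|\beta|/t,|z|\}$, hence at most $2K\|w\|$ for critical neurons and $2\|w\|/m$ for the others. On its original inputs, each layer thus changes by a vector of norm at most $4K\sqrt L/m$.

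Making the replacements from the last hidden layer to the first yields a conic network, with total error at most $4K^2L^{3/2}/m$. Choose $m$ so that this is at most $\eta$, and set $s=m^{-2m^2}$. ∎

### A.2 Carrying a Label Cheaply

**Proposition 6.** *There are $\epsilon>0$ and a network $G:\mathbb R^2\to\mathbb R^2$, of cost at most $1.02$ times its depth, that maps $[0,3]\times\{0\}$ into itself and fixes every point of $\{0,1,2,3\}\times[0,\epsilon]$.*

*Proof.* Let $\Delta(\theta)$ be the distance from $\theta$ to $\{0,1,2,3\}$. Let $\kappa:\mathbb R\to[0,3]$ be a FPLF equal to $j$ on $[j-\frac14,j+\frac14]$ for $j=0,1,2,3$. Fix networks for
$$P(\theta,v)=\big(\kappa(\theta)+v,\ 4\Delta(\theta)\big),\qquad P'(z,w,e)=\big(\kappa(z),\ (\min\{\Delta(z),e\}-w)_+\big).$$
For $m\ge1$ and $\epsilon=10^{-m}$, let $G$ be the stack of $P$, then $m$ layers with matrix $\mathrm{diag}(1,\frac1{10})$, then $P'(\cdot,\cdot,\epsilon)$. The constant input $\epsilon$ is absorbed into a bias. The cost is at most $1.01m+C$ with $C$ independent of $m$, which gives the cost bound for large $m$.

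On the two sets in the statement, $P$ is nonnegative. Hence $P'$ receives $z=\kappa(\theta)+v$ and $w=4\epsilon\Delta(\theta)$. If $\theta\in\{0,1,2,3\}$ and $0\le v\le\epsilon$, it returns $(\theta,v)$. If $v=0$, then either $\Delta(\theta)\le\frac14$ and $\Delta(z)=0$, or $\Delta(\theta)>\frac14$ and $w>\epsilon$. In both cases the output lies in $[0,3]\times\{0\}$. ∎

### A.3 Proof of Theorem 2

For $(u,y)\in\mathbb R^3\times\mathbb R$, let $f(u,y)=\big(\min\{u_i,y\}_+\big)_{i=1,2,3}$. We will choose sequences with $t_1=\delta_1=1$, $0<t_{n+1}<t_n/2$ and $0<\delta_{n+1}\le\delta_n$. Let $\Omega$ be the union of the box $B=(-1,1)^3\times(-1,0)$ and the sets
$$\Omega_{n,i}=\{(u,y):\ 2t_{n+1}<u_i<t_n,\ \ -1<u_j<0\text{ for }j\ne i,\ \ -1<y<\delta_nu_i\}$$
for $n\ge1$ and $i=1,2,3$. Each $\Omega_{n,i}$ is open and convex and meets $B$, so $\Omega$ is bounded, open and connected. We have $f=0$ on $B$ and $f=y_+e_i$ on $\Omega_{n,i}$.

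Suppose that $t_n$ and $\delta_n$ have been chosen. The two estimates below hold regardless of all later choices.

**Choice of $t_{n+1}$: an expensive depth.** Let $p_i=(2e_i-(1,1,1),\ \delta_n/2)$, so that $\|p_i\|\le2$ and $f(p_i)=\frac{\delta_n}2e_i$. Since $\Phi(f(p))>0$, there is $M_n\ge n$ with $0.95^{M_n}\Phi(p)<\Phi(f(p))$. The function $\Phi$ is continuous at $f(p)$. Hence there is $\eta>0$ such that every triple componentwise within $\eta$ of $f(p)$ has $\Phi>0.95^{M_n}\Phi(p)$.

Take $s$ from Proposition 5 for $M_n$ and $\eta$, and set $t_{n+1}=st_n/3$. Then $tp_i\in\Omega_{n,i}$ for all $t\in[st_n,t_n)$. A network representing $f$ on $\Omega$ satisfies $f_{\mathbf W}(tp_i)=tf(p_i)$ for these $t$, and $f_{\mathbf W}(0)=0$ by continuity.

If such a network had depth $M_n$ and cost at most $1.1M_n$, Proposition 5 would give a conic $F$ with the same weight matrices and $\|F(p_i)-f(p_i)\|\le\eta$. This contradicts Proposition 4, so
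$$R(f;\Omega,M_n)\ge1.1M_n. \tag{4}$$

**Choice of $\delta_{n+1}$: a cheap depth.** Let $\chi:\mathbb R\to[0,1]$ be a FPLF equal to $0$ on $(-\infty,t_{n+1}]$ and to $1$ on $[2t_{n+1},\infty)$. With $G$ and $\epsilon$ from Proposition 6, define
$$g(u,y)=\Big(\max_i i\chi(u_i),\ \epsilon y_+,\ u_+\Big),\qquad h_i(\theta,v,w)=\min\big\{v/\epsilon,\ w_i+(1-|\theta-i|)_+\big\}.$$
Let $L_0,C$ be the constants of Proposition 2 for $g$ and $h=(h_1,h_2,h_3)$. Choose a multiple $L\ge\max\{n,100C\}$ of the depth of $G$, and set $\delta_{n+1}=\min\{\delta_n,10^{-L}\}$.

Let $H$ be the network of depth $L$ that runs stacked copies of $G$ on the first two coordinates and $L$ layers $\frac1{10}I_3$ on the last three. Its cost is at most $1.05L$. We check that $h\circ H\circ g=f$ on $\Omega$.

- If $y\le0$, the first two coordinates of $g$ lie in $[0,3]\times\{0\}$ and stay there, while the last three stay nonnegative. The output is $0$.
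- If $y>0$ and $(u,y)\in\Omega_{k,i}$, then $H(g(u,y))=(\theta,\epsilon y,10^{-L}u_ie_i)$, with $\theta=i$ for $k\le n$ and $\theta=0$ for $k>n$. Thus $h_j=0$ for $j\ne i$. The second argument of the minimum in $h_i$ is at least $1>y$ when $k\le n$, and at least $\delta_ku_i>y$ when $k>n$. The output is $ye_i$.

Proposition 2 now gives, with $L_n=L+L_0$,
$$R(f;\Omega,L_n)\le1.05L+C\le1.06L_n. \tag{5}$$

Since $M_n$ and $L_n$ tend to infinity, (4) and (5) prove Theorem 2. ∎
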